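\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Runb}{\mathcal{R}_T^{\mathrm{unb}}}
\newcommand{\Rany}{\mathcal{R}_T^{\mathrm{any}}}
\DeclareMathOperator{\topC}{top}

\begin{document}
\title{No-Regret Caching with Dependent Request Estimates: What Unbiasedness Is Worth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache that sees only unbiased estimates of its requests can achieve $O(\sqrt T)$ regret over $T$ time slots if the errors of different slots are independent. We determine how far independence can be relaxed. We assume only that the estimates are unbiased and that the mean squared error of the counts in each time window is at most $\sigma^2$ times its length. For $N$ files, capacity $C$ and $B$ requests per slot, we construct a policy with regret $O(\sqrt{CT}(B+\sigma\log N))$, with no logarithm of the horizon. In particular, pairwise independent sampling suffices for $O(\sqrt T)$ regret. We prove that every policy pays a factor $\log C$ on the noise term, so the bound is tight whenever $N$ is polynomial in $C$. Without unbiasedness the factor becomes $\log T$, even for two files.
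\end{abstract}

\section{Introduction}\label{sec:intro}
Online learning gives caching policies whose guarantees hold for every request sequence. Their performance is measured by the \emph{regret}, the number of misses in excess of those of the best static allocation. Gradient descent~\cite{paschos}, mirror descent~\cite{salem} and Follow-the-Perturbed-Leader (FPL)~\cite{kalai,bhatt} all have regret $O(\sqrt T)$, and this rate is optimal~\cite{paschos,bhatt}.

A busy cache may have to work with estimated request counts. Ben Mazziane et al.~\cite{nfpl} introduced this problem and proposed Noisy-FPL (NFPL), which runs FPL on the estimates. Their $O(\sqrt T)$ bound is stated for unbiased, bounded estimates. Its proof also uses the independence of each estimate from the earlier ones, which holds for the samplers in~\cite{nfpl} and in the follow-up work~\cite{partial}. Independence fails when a sampler draws its decisions from one short random seed, or when a counter carries its error from slot to slot. The cache state is then correlated with the next error, and the standard argument gets nothing from unbiasedness.

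Dependent noise has mostly been studied for a fixed objective or fixed-point problem~\cite{koloskova,chandak,fort}. For adversarial costs, the closest guarantee we know is that of Denisov et al.~\cite{denisov}, which controls correlated noise through its prefix sums. When these grow like $\sqrt t$, it gives regret of order $T^{3/4}$.

In this paper, we keep unbiasedness and replace independence by one of its consequences, namely that the variance of a window count grows at most linearly with the length of the window. Our contributions, summarized in Table~\ref{tab:rates}, are as follows:
\begin{itemize}
\item We construct a policy, Nested Mirror Descent (NMD), with regret $O(\sqrt{CT}(B+\sigma\log N))$. It needs no mixing condition and no moment beyond the second.
\item We deduce that both samplers of~\cite{nfpl} admit $O(\sqrt T)$ regret under pairwise independence.
\item We show that dependence has a price for large caches: every policy loses a factor $\log C$ on the noise term.
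\item We show that unbiasedness is what removes the horizon from the logarithm. Under the variance condition alone, the minimax regret grows like $\sqrt T\log T$.
\end{itemize}

Section~\ref{sec:model} gives the model and the background. Section~\ref{sec:nmd} presents and analyzes NMD. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Estimates & Factor $\Gamma$ & Source\\
\hline
unbiased given the past & $O(1)$ & standard\\
unbiased & $\Theta(\log C)$ & Theorems~\ref{th:upper}, \ref{th:unb}\\
possibly biased & $\Theta(\log T)$ & Theorems~\ref{th:upper}, \ref{th:any}\\
\hline
\end{tabular}
\caption{Minimax regret $\sqrt{CT}(B+\sigma\Gamma)$ under Assumption~\ref{as:var}, for $2C\le N\le C^{O(1)}$, $\sigma\ge4\sqrt B$ and large $T$.}
\label{tab:rates}
\end{table}

\section{System Description and Background}\label{sec:model}

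\subsection{Caching Problem: Model and Notation}
\noindent\textbf{Requests.} The catalog has $N$ files and the cache holds $C$ of them, where $1\le C<N$. In slot $t=1,\dots,T$ a batch $r_t\in\mathbb N^N$ with $\norm{r_t}_1=B$ arrives. For a window $I$ of consecutive slots, let $r_I=\sum_{t\in I}r_t$, and let $r_{1:T}$ be the sum over all slots. We use the same notation for other sequences.

\noindent\textbf{Estimates.} After slot $t$ the policy observes only a random vector $\hat r_t=r_t+z_t\in\mathbb R^N$. An \emph{instance} is a fixed request sequence together with a joint law of its estimates. The policy's own randomness is independent of the estimates.

\noindent\textbf{Cache state.} Before slot $t$ the policy chooses storage probabilities $p_t$ in
\[
\cK=\Big\{p\in[0,1]^N:\ \textstyle\sum_ip_i=C\Big\}.
\]
It stores a random set of exactly $C$ files with these marginals, for instance by systematic sampling~\cite{madow}.

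We write $\norm\cdot$ for the Euclidean norm, $\log$ for the binary logarithm, and $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

\subsection{Regret with Dependent Estimates}
The expected regret of a policy on an instance is
\[
\max_{p\in\cK}\scalar{r_{1:T}}{p}-\E\sum_{t=1}^T\scalar{r_t}{p_t}.
\]

\begin{assumption}\label{as:unb}
$\E z_t=0$ for every $t$.
\end{assumption}
\begin{assumption}\label{as:var}
$\E\norm{z_I}^2\le\sigma^2|I|$ for every window $I$, where $\sigma>0$.
\end{assumption}

Policies know $N,C,B,T$ and $\sigma$. Let $\Runb$ be the infimum over policies of the worst regret on instances satisfying both assumptions. Define $\Rany$ in the same way with Assumption~\ref{as:var} alone.

\subsection{NFPL and the Role of Independence}
Assumption~\ref{as:unb} is the first assumption of~\cite{nfpl}, and the second one there is that the estimates are bounded. These two do not suffice without some restriction on dependence. Let all requests go to one uniformly random file, and let a single fair coin decide whether $\hat r_t=2r_t$ for all $t$ or $\hat r_t=0$ for all $t$. Every policy then has regret at least $(1-C/N)BT/2$.

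If each error has mean zero \emph{given the past}, gradient descent on the estimates has regret $O((B+\sigma)\sqrt{CT})$ by the usual argument for stochastic gradients~\cite{flaxman}. That argument, like the one in~\cite{nfpl}, rests on the identity $\E\scalar{z_t}{p_t}=0$. Our assumptions do not imply this identity.

\section{Removing Independence}\label{sec:nmd}

\subsection{Nested Mirror Descent (NMD)}
We take $T=2^m$, appending slots with $r_t=\hat r_t=0$ if necessary. Consider the probability density
\[
\varphi(s)=\tfrac59(1+|s|)^{-19/9}
\]
with distribution function $\Phi$. Let $\psi(x)=\int_{1/2}^x\Phi^{-1}$. This function is convex, and $0\le\psi\le\int_0^\infty s\varphi(s)\,ds=9/2$ on $[0,1]$. Put $\Psi(p)=\sum_i\psi(p_i)$ and
\[
u(p)=\nabla\Psi(p)=(\Phi^{-1}(p_i))_{i\le N}.
\]
Let $D_\Psi(q,p)=\Psi(q)-\Psi(p)-\scalar{u(p)}{q-p}$.

The policy has an integer parameter $J\le m$. Depths $j<J$ are \emph{coarse} and the others are \emph{fine}. With $\gamma=\sigma/(B+\sigma)$, set
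\[
(\epsilon_j,\beta_j)=
\begin{cases}
(\gamma,\ 1/N),& j<J,\\
(2^{-j/32},\ \min\{1/N,2^{-j/4}\}),& j\ge J,
\end{cases}
\]
and $\eta_j=1+\sum_{i=j}^{m-1}\epsilon_i$. For $0\le j\le m$ and $p\in\cK\cap(0,1)^N$, define
\begin{align*}
D_j(q,p)&=\tfrac{\eta_j}2\norm{q-p}^2+\beta_jD_\Psi(q,p),\\
F_j(p,g)&=\max_{q\in\cK}\{\scalar gq-D_j(q,p)\},
\end{align*}
and let $P_j(p,g)$ be the maximizer. Algorithm~\ref{alg} splits the past into dyadic blocks and takes one mirror step per block, with a weaker regularizer for shorter blocks. It needs to keep $O(\log T)$ vectors.

\begin{algorithm}[t]
$\Lambda\gets(B+\sigma)\sqrt{T/C}$; \ $p_1\gets(C/N)\one$\\
\For{$t=1,\dots,T$}{
Store $C$ files with marginals $p_t$ and observe $\hat r_t$\\
\If{$t<T$}{
$2^k\gets$ largest power of two dividing $t$\\
$p_{t+1}\gets P_{m-k-1}\big(p_{t+1-2^k},\ \hat r_{(t-2^k,t]}/\Lambda\big)$}}
\caption{Nested Mirror Descent (NMD)}\label{alg}
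\end{algorithm}

Dyadic decompositions of a prefix are classical, from the Rademacher--Menshov inequality~\cite{kashin} to private counters~\cite{dwork}. Mirror maps with polynomial tails appear in~\cite{audibert}. The idea here is to weaken the barrier $\Psi$ with the depth. At fine depths, the \emph{movement} caused by a block of requests is then almost deterministic, although the \emph{state} is not. An unbiased error is almost uncorrelated with such a movement.

\begin{theorem}[Regret bound NMD]\label{th:upper}
There is an absolute constant $\kappa$ such that, under Assumptions~\ref{as:unb} and~\ref{as:var}, NMD with $J=\min\{\lceil\kappa\log N\rceil,\lceil\log T\rceil\}$ has regret at most
\[
\sqrt{CT}\,\big(10(B+\sigma)+3\sigma J\big).
\]
With $J=\lceil\log T\rceil$, this bound holds without Assumption~\ref{as:unb}.
\end{theorem}

\subsection{Stability of a Mirror Step}
Since $\psi'$ diverges at $0$ and $1$, the point $p'=P_j(p,g)$ lies in $(0,1)^N$. Hence, for some scalar $\theta$,
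\begin{equation}\label{eq:kkt}
\eta_j(p'-p)+\beta_j(u(p')-u(p))=g-\theta\one.
\end{equation}
It follows that $\scalar gq-D_j(q,p)+D_j(q,p')$ is constant for $q\in\cK$. Therefore
\begin{equation}\label{eq:compose}
\begin{aligned}
F_j(p,g+b)&=F_j(p,g)+F_j(p',b),\\
P_j(p,g+b)&=P_j(p',b).
\end{aligned}
\end{equation}
By strong convexity, $P_j(p,\cdot)$ is the gradient of $F_j(p,\cdot)$ and is $(1/\eta_j)$-Lipschitz.

We next compare the movements that one input causes from two different states, starting with a single coordinate.

\begin{lemma}\label{lem:scalar}
Let $\lambda\ge1$ and $\lambda^{-4}/2\le\beta\le\lambda^{-4}$. Given $u,c\in\mathbb R$, define $\delta$ and $d=d(u,c)$ by
\[
d=\Phi(u+\delta)-\Phi(u),\qquad d+\beta\delta=c.
\]
Define $\tilde\delta,\tilde d$ in the same way from $(\tilde u,c)$, and let
\[
\tilde D=\int_{\tilde u}^{\tilde u+\tilde\delta}(s-\tilde u)\varphi(s)\,ds,\qquad w=\tilde d^2+\beta\tilde D.
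\]
If $|u-\tilde u|\le v$, then
\[
|d-\tilde d|\lesssim(1+v)\lambda^{-1/2}\sqrt w+\lambda^5w+v\lambda^{-9}.
\]
\end{lemma}
\begin{IEEEproof}
By symmetry assume $c>0$. Then $\delta,\tilde\delta>0$, both $d$ and $\tilde d$ lie in $(0,1)$, and
\begin{equation}\label{eq:trade}
d-\tilde d=\beta(\tilde\delta-\delta).
\end{equation}
Let $S=[\tilde u,\tilde u+\tilde\delta]$ and $\tau=1+\min_{s\in S}|s|$.

\emph{Case 1: $\tau\ge\max\{\lambda,2v\}$.} By~\eqref{eq:trade}, $d$ lies between $\tilde d$ and $\Phi(u+\tilde\delta)-\Phi(u)$. For $s\in S$ we have $|\varphi(s+u-\tilde u)-\varphi(s)|\lesssim(v/\tau)\varphi(s)$. Integrating over $S$ gives $|d-\tilde d|\lesssim v\tilde d/\lambda\le v\sqrt w/\lambda$.

\emph{Case 2: $\tau<\max\{\lambda,2v\}$ and $d\ge\tilde d$.} Here $d-\tilde d\le\min\{1,\beta\tilde\delta\}$. If $\tau>\lambda^9$, then $1\le2v\lambda^{-9}$ and we are done. Assume $\tau\le\lambda^9$. The interval $S$ has a subinterval of length $\min\{\tilde\delta,\tau\}$ on which $1+|s|\le2\tau$. Hence
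\[
\tilde D\gtrsim\min\{\tilde\delta,\tau\}^2\tau^{-19/9}\ge\min\{\tilde\delta/\tau,1\}^2/\lambda.
\]
If $\tilde\delta\ge\tau$, this gives $1\lesssim\lambda\tilde D\le2\lambda^5w$. Otherwise
\[
\beta\tilde\delta\lesssim\tau\sqrt{\beta\lambda w}\le\tau\lambda^{-3/2}\sqrt w\le2(1+v)\lambda^{-1/2}\sqrt w.
\]

\emph{Case 3: $\tau<\max\{\lambda,2v\}$ and $d<\tilde d$.} Here $\delta>\tilde\delta$ and $\tilde d-d\le\min\{\tilde d,\beta\delta\}$. If $2v\ge\lambda$, then $\tilde d\le2v\sqrt w/\lambda$ and we are done. Otherwise $\tau<\lambda$. The interval $[u,u+\delta]$ contains $S+u-\tilde u$, and hence a point with $1+|s|\le2\lambda$. Thus
\[
\tilde d>d\gtrsim\min\{\delta,\lambda\}\lambda^{-3}.
\]
If $\delta\le\lambda$, then $\beta\delta\lesssim\tilde d/\lambda\le\sqrt w/\lambda$. If $\delta>\lambda$, then $1\lesssim\lambda^2\tilde d$, so $\tilde d\lesssim\lambda^2w$.
\end{IEEEproof}

\begin{lemma}\label{lem:vector}
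Suppose $1\le\eta_j\le2$ and $\beta_j=\lambda^{-4}$ with $\lambda\ge1$. Let $d=P_j(p,b)-p$ and $\tilde d=P_j(\tilde p,b)-\tilde p$, and put $\tilde W=\norm{\tilde d}^2+\beta_jD_\Psi(\tilde p+\tilde d,\tilde p)$. If $\norm{u(p)-u(\tilde p)}_\infty\le v$, then
\[
\norm{d-\tilde d}\lesssim N\Big[(1+v)\lambda^{-1/2}\sqrt{\tilde W}+\lambda^5\tilde W+v\lambda^{-9}\Big].
\]
\end{lemma}
\begin{IEEEproof}
Use Lemma~\ref{lem:scalar} with $\beta=\beta_j/\eta_j$. By~\eqref{eq:kkt}, $d_i=d(u_i(p),(b_i-\theta)/\eta_j)$, and likewise for $\tilde d_i$ with $\tilde p$ and a multiplier $\tilde\theta$. Let $d'_i=d(u_i(p),(b_i-\tilde\theta)/\eta_j)$.

The function $d(u,\cdot)$ is increasing, so all differences $d_i-d'_i$ have the same sign. Since $d$ and $\tilde d$ both sum to zero,
\[
\norm{d-d'}_1=\Big|\sum_i(\tilde d_i-d'_i)\Big|\le\norm{d'-\tilde d}_1.
\]
Hence $\norm{d-\tilde d}\le2\norm{d'-\tilde d}_1$. Apply Lemma~\ref{lem:scalar} to each coordinate of $d'-\tilde d$. Its quantity $\tilde D$ is that coordinate's term in $D_\Psi(\tilde p+\tilde d,\tilde p)$, so $w\le\tilde W$.
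\end{IEEEproof}

\subsection{Regret Analysis}
\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
Divide all requests and errors by $\Lambda$. Let $\cD_j$ be the partition of the slots into $2^j$ consecutive blocks of equal length. In the new units,
\begin{equation}\label{eq:units}
\sum_t\norm{r_t}^2\le C,\qquad\E\norm{z_I}^2\le\gamma^2C2^{-j}\quad(I\in\cD_j).
\end{equation}
Write $p_I$ for the state in the first slot of $I$, and $I^-,I^+$ for the first and second halves of $I$. For $I\in\cD_j$, Algorithm~\ref{alg} sets
\[
p_{I^-}=p_I,\qquad p_{I^+}=P_j(p_I,r_{I^-}+z_{I^-}).
\]

\emph{Step 1: telescoping over depths.} Let $V_j=\sum_{I\in\cD_j}F_j(p_I,r_I)$. For a vertex $p^*$ of $\cK$ we have $\norm{p^*-p_1}^2\le C$. Also $D_\Psi(p^*,p_1)\le9N/2$, because $u(p_1)$ is a multiple of $\one$. So
\[
V_0\ge\scalar{r_{1:T}}{p^*}-\eta_0C/2-9/2.
\]
Since $\eta_m=1$, we have $V_m\le\sum_t\scalar{r_t}{p_t}+C/2$. The regret is therefore at most
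\begin{equation}\label{eq:tele}
\frac{(\eta_0+1)C+9}2+\sum_{j<m}\E[V_j-V_{j+1}].
\end{equation}

For $H\in\cD_{j+1}$ let $q_H=P_j(p_H,r_H)$. Using $q_H$ as a candidate in the definition of $F_{j+1}$ gives
\[
F_{j+1}(p_H,r_H)\ge F_j(p_H,r_H)+(D_j-D_{j+1})(q_H,p_H).
\]
Consequently,
\begin{equation}\label{eq:level}
V_j-V_{j+1}\le\sum_{I\in\cD_j}X_I-\!\!\sum_{H\in\cD_{j+1}}\!\!(D_j-D_{j+1})(q_H,p_H),
\end{equation}
where $X_I=F_j(p_I,r_I)-F_j(p_I,r_{I^-})-F_j(p_{I^+},r_{I^+})$.

Fix $I\in\cD_j$. Abbreviate $a=r_{I^-}$, $b=r_{I^+}$, $z=z_{I^-}$ and $G=F_j(p_I,\cdot)$. For $s\in[0,1]$ let
\[
p^s=P_j(p_I,a+sz),\qquad d^s=P_j(p^s,b)-p^s.
\]
By~\eqref{eq:compose}, $d^s=\nabla G(a+sz+b)-\nabla G(a+sz)$ and
\begin{align}
X_I&=G(a+b)-G(a)-G(a+z+b)+G(a+z)\notag\\
&=-\int_0^1\scalar z{d^s}\,ds.\label{eq:X}
\end{align}
Note that $p^1=p_{I^+}$ and $d^1=q_{I^+}-p_{I^+}$.

\emph{Step 2: coarse depths.} The Lipschitz property gives $\norm{d^s-d^1}\le2(1-s)\norm z$. Thus
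\[
X_I\le\norm z\norm{d^1}+\norm z^2\le\frac\gamma2\norm{d^1}^2+\frac3{2\gamma}\norm z^2.
\]
For $j<J$, the first term is absorbed by the term $H=I^+$ in~\eqref{eq:level}. By~\eqref{eq:units},
\begin{equation}\label{eq:coarse}
\E[V_j-V_{j+1}]\le\gamma C\qquad(j<J).
\end{equation}
We have not used Assumption~\ref{as:unb} so far.

Steps 3 and 4 are needed only if $J<m$, in which case $J=\lceil\kappa\log N\rceil\ge\kappa$. For $\kappa$ large and $j\ge J$ we have $\eta_j\le2$, $\beta_j=2^{-j/4}$ and $\beta_j-\beta_{j+1}\ge\epsilon_j\beta_j/2$. The implicit constants below do not depend on $\kappa$. For $J\le j<m$ and $H\in\cD_{j+1}$ define
\begin{gather*}
W_H=\norm{q_H-p_H}^2+\beta_jD_\Psi(q_H,p_H),\\
w_j=\sum_{H\in\cD_{j+1}}\E W_H,\qquad\Omega=\sum_{J\le j<m}\epsilon_jw_j.
\end{gather*}
These are finite because $D_j(q_H,p_H)\le\scalar{r_H}{q_H-p_H}$. We have $w_j\le2^{j/32}\Omega$. In expectation, the terms subtracted in~\eqref{eq:level} at the fine depths add up to at least $\Omega/2$.

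\emph{Step 3: the randomness in $u(p^s)$.} Let $I\in\cD_j$ with $J\le j<m$. For $0\le i\le j$, let $H_i$ be the first half of the block of $\cD_i$ that contains $I$. Define
\[
Y_I=\sum_{i=0}^j\frac{2\norm{z_{H_i}}+\eta_i\norm{q_{H_i}-p_{H_i}}_\infty}{\beta_i}.
\]
The state $p^s$ is reached from $p_1$ by steps of the form
\[
p_{H_i}\mapsto P_i(p_{H_i},r_{H_i}+s'z_{H_i}),\qquad s'\in\{s,1\},
\]
where $i$ runs through a subset of $\{0,\dots,j\}$ determined by $I$. Such a step ends within distance $\norm{z_{H_i}}/\eta_i$ of $q_{H_i}$. Divide~\eqref{eq:kkt} by $\beta_i$ and sum over the steps. This gives
\begin{equation}\label{eq:dual}
u(p^s)=\bar u_I+e+\theta\one,\qquad\norm e_\infty\le Y_I,
\end{equation}
for some scalar $\theta$. Here $\bar u_I$ is the sum of $r_{H_i}/\beta_i$ over the steps, so it is deterministic and does not depend on $s$.

Put $y_I^2=\E(1+Y_I)^2$ and $y^2=2^{-j}\sum_{I\in\cD_j}y_I^2$. If $I$ is uniform in $\cD_j$, then $H_i$ is uniform among $2^i$ blocks. At coarse depths we use $\eta_i\le J+2$ and $\norm{q_H-p_H}_\infty\le1$. Minkowski's inequality and~\eqref{eq:units} give
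\begin{align}
y&\le1+JN(2\sqrt N+J+2)\notag\\
&\qquad+\sum_{i=J}^j2^{-i/4}\big(2\sqrt N+2\sqrt{w_i}\big)\notag\\
&\lesssim N^{3/2}J^2+\sqrt\Omega.\label{eq:y}
\end{align}

\emph{Step 4: fine depths.} Run the algorithm on an independent copy of the whole sequence of estimates, and mark its quantities with a tilde. Assumption~\ref{as:unb} gives $\E\scalar z{\tilde d^1}=0$. By~\eqref{eq:X},
\[
\E X_I\le\int_0^1\E\big[\norm z\,\norm{d^s-\tilde d^1}\big]\,ds.
\]
By~\eqref{eq:dual}, $u(p^s)-u(\tilde p^1)=e-\tilde e+\theta'\one$ for a scalar $\theta'$. Both states sum to $C$, so the entries of this difference are neither all positive nor all negative. Hence $|\theta'|\le\norm{e-\tilde e}_\infty$, and Lemma~\ref{lem:vector} applies with
\[
\lambda=2^{j/16},\qquad v=2(Y_I+\tilde Y_I),\qquad\tilde W=\tilde W_{I^+}.
\]
The pair $(z,Y_I)$ is independent of $(\tilde Y_I,\tilde W)$, and $\E\norm z^2\le N\lambda^{-16}$. Factor each expectation and apply the Cauchy--Schwarz inequality within each pair:
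\begin{multline*}
\E X_I\lesssim N^{3/2}\lambda^{-8}\Big[\lambda^{-1/2}y_I\sqrt{\E W_{I^+}}\\
+\lambda^5\,\E W_{I^+}+\lambda^{-9}y_I\Big].
\end{multline*}
Sum over the $\lambda^{16}$ blocks, again with Cauchy--Schwarz. Then use $w_j\le\lambda^{1/2}\Omega$, $y\ge1$ and~\eqref{eq:y}:
\begin{align*}
\sum_{I\in\cD_j}\E X_I&\lesssim N^{3/2}\big[\lambda^{-1/2}y\sqrt{w_j}+\lambda^{-3}w_j+\lambda^{-1}y\big]\\
&\lesssim N^{3/2}\,2^{-j/64}\,(N^3J^4+\Omega).
\end{align*}
The total over all fine depths is thus at most
\[
c_1N^{9/2}J^42^{-J/64}(1+\Omega)
\]
for an absolute constant $c_1$. Since $N\le2^{J/\kappa}$ and $J\ge\kappa$, a large enough absolute $\kappa$ makes this at most $(1+\Omega)/2$. By~\eqref{eq:level},
\begin{equation}\label{eq:fine}
\sum_{J\le j<m}\E[V_j-V_{j+1}]\le\tfrac12.
\end{equation}

\emph{Step 5: conclusion.} Insert~\eqref{eq:coarse}, \eqref{eq:fine} and $\eta_0\le2+\gamma J$ in~\eqref{eq:tele}. The regret is at most $7C+\frac32\gamma JC$. Multiply by $\Lambda$, and by $\sqrt2$ to account for the appended slots.
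\end{IEEEproof}

\subsection{NMD with Sampled Requests}
\begin{corollary}[Pairwise independent sampling]\label{co:sampling}
Suppose each request is sampled with probability $f$, the decisions are pairwise independent, and $\hat r_t$ is the sampled count divided by $f$. Then NMD has regret
\[
O\big(\sqrt{CT}\,(B+\sqrt{B/f}\,\log N)\big).
\]
The same holds with $f=b/B$ if $b$ requests are sampled uniformly from each batch and the samples of different batches are pairwise independent.
\end{corollary}
\begin{IEEEproof}
In both cases the errors have mean zero, are uncorrelated across slots, and satisfy $\E\norm{z_t}^2\le B/f$. Apply Theorem~\ref{th:upper} with $\sigma^2=B/f$.
\end{IEEEproof}

For fully independent decisions, the bound in~\cite[Cor.~2]{nfpl} is $2\sqrt2(B/f)\sqrt{CT}$. When $Bf\ge\log^2N$, Corollary~\ref{co:sampling} gives $O(B\sqrt{CT})$, which is the optimal order even with exact requests (see~\eqref{eq:exact} below).

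\section{Lower Bounds}\label{sec:lower}
Both constructions report requests late. A single delay is a classical source of regret~\cite{weinberger}. We use delays of many lengths at once, arranged so that their regrets add up while the error of each window stays within Assumption~\ref{as:var}.

\subsection{Two Tools}
The first tool is a form of unbiased matrix rounding~\cite{doerr}.

\begin{lemma}\label{lem:round}
Let $\rho_1,\dots,\rho_T$ be nonnegative vectors, each with sum $B$. There are random integer batches with $\E r_t=\rho_t$ such that, surely, $\norm{r_I-\rho_I}\le2\sqrt{B|I|}$ for all windows $I$.
\end{lemma}
\begin{IEEEproof}
Consider the polytope of nonnegative matrices with row sums $B$ in which each prefix sum of each column lies between the floor and the ceiling of the same sum for $\rho$. The rows and the column prefixes form two laminar families, so the constraints are totally unimodular and the vertices are integral. Write $\rho$ as a mixture of vertices. Each vertex $r$ satisfies $\norm{r_I-\rho_I}_\infty\le2$ and $\norm{r_I-\rho_I}_1\le2B|I|$.
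\end{IEEEproof}

The second tool is the balls-into-bins estimate behind the lower bound of~\cite{bhatt}. Let $\mu$ be the uniform distribution on $2C$ files. For $v\in\mathbb R^{2C}$ with zero sum, let $\topC(v)$ be the sum of its $C$ largest entries. This function is convex and subadditive, and $\topC(v)\le\sqrt{C/2}\,\norm v$.

\begin{lemma}\label{lem:bins}
Let $\xi_1,\dots,\xi_n$ be independent with law $\mu$, where $n\ge C$. Let $U=\sum_i(e_{\xi_i}-\mu)$, where $e_k$ is the $k$-th unit vector. Then $\E\topC(U)\ge\sqrt{Cn}/4$.
\end{lemma}
\begin{IEEEproof}
Choosing the larger entry in each of $C$ disjoint pairs gives $\E\topC(U)\ge\frac C2\E|X|$, with $X=U_1-U_2$. For $\nu=n/C\ge1$ we have $\E X^2=\nu$ and $\E X^4\le\nu+3\nu^2\le4\nu^2$. H\"older's inequality gives $\E|X|\ge\sqrt\nu/2$.
\end{IEEEproof}

Take $\hat r_t=r_t=Be_{\xi_t}$. Every policy has at most $BT/2$ expected hits, so for $N\ge2C$ and $T\ge C$,
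\begin{equation}\label{eq:exact}
\Rany\ge\Runb\ge B\sqrt{CT}/4.
\end{equation}

\subsection{The Price of Dependence}
The next construction uses the discrete Hilbert transform, as does Menshov's example for the sharpness of the Rademacher--Menshov inequality~\cite{kashin}.

\begin{theorem}[Lower bound, unbiased estimates]\label{th:unb}
If $2\le C\le N/2$, $T\ge C$ and $\sigma\ge4\sqrt B$, then
\[
\Runb\gtrsim\min\big\{BT,\ \sqrt{CT}\,(B+\sigma\log C)\big\}.
\]
\end{theorem}
\begin{IEEEproof}
Let $n=\lfloor C/2\rfloor$, $L=\lfloor T/n\rfloor$ and $h_n=\sum_{i\le n}1/i$, and put
\[
A=\min\Big\{\frac{\sigma\sqrt L}{2\pi},\ \frac{BL}{2h_n}\Big\}.
\]
Split the first $nL$ slots into $n$ frames of length $L$. We use files labeled $0,\dots,n$. Label $0$ is file $2C$, and labels $1,\dots,n$ are assigned by a uniformly random injection into $\{1,\dots,2C-1\}$.

\emph{Requests.} For a slot $t$ of frame $i$, let
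\[
\rho_{t,k}=\frac A{L(k-i+1/2)}\qquad(i\le k\le n).
\]
These rates sum to at most $2Ah_n/L\le B$. All remaining requests, including those after slot $nL$, go to label $0$. The total for labels $k\ge1$ is at least $A\sum_{k\le n}h_k\ge Anh_n/2$.

Before assigning the labels, fix an outcome $r$ of Lemma~\ref{lem:round} that has positive probability and at least this many requests for labels $k\ge1$. It vanishes wherever $\rho$ does. At most $n+1\le C$ files are requested, so the best static cache has no misses.

\emph{Estimates.} Define a late report $s_t$ by $s_{t,0}=r_{t,0}$ and, in frame $i$,
\[
s_{t,k}=\frac A{L(i-k-1/2)}\qquad(1\le k<i),
\]
with all other entries zero. Draw one fair sign $\chi$, and set
\[
\hat r_t=r_t+\chi(s_t-r_t)\quad\text{for all }t.
\]
Assumption~\ref{as:unb} holds. In frame $i$, for every $1\le k\le n$, we have $s_{t,k}-\rho_{t,k}=A/(L(i-k-1/2))$.

The numbers $1/(k-1/2)$, $k\in\mathbb Z$, are the Fourier coefficients of $x\mapsto\mathrm i\pi e^{\mathrm ix/2}$ on $(0,2\pi)$. So the matrix $(1/(i-k-1/2))_{i,k}$ has operator norm at most $\pi$. If a window $I$ has $\ell_i\le L$ slots in frame $i$, then
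\begin{align*}
\norm{s_I-r_I}&\le\frac{\pi A}L\Big(\sum_i\ell_i^2\Big)^{1/2}+2\sqrt{B|I|}\\
&\le\Big(\frac{\pi A}{\sqrt L}+2\sqrt B\Big)\sqrt{|I|}\le\sigma\sqrt{|I|}.
\end{align*}
Assumption~\ref{as:var} therefore holds for every assignment.

\emph{Regret.} Condition on $\chi=1$. During frame $i$, the past estimates depend only on the files assigned to labels $k<i$. Given these files, each label $k\ge i$ is uniform among at least $2C-n\ge3C/2$ files. A request for it misses with probability at least $1/3$.

The regret equals the expected number of misses, so its average over assignments is at least $Anh_n/12$. Finally, $n\ge C/3$, $nL\ge T/2$ and $h_n\gtrsim\log C$, which gives
\[
Anh_n\gtrsim\min\{BT,\ \sigma\sqrt{CT}\log C\}.
\]
Combine this with~\eqref{eq:exact}.
\end{IEEEproof}

Regret never exceeds $BT$, so Theorems~\ref{th:upper} and~\ref{th:unb} give the following.

\begin{corollary}[Minimax regret]\label{co:minimax}
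Under the hypotheses of Theorem~\ref{th:unb}, if $N\le C^a$, then
\[
\Runb=\Theta\Big(\min\big\{BT,\ \sqrt{CT}\,(B+\sigma\log C)\big\}\Big),
\]
with constants that depend only on $a$.
\end{corollary}

\begin{remark}
The estimates in Theorem~\ref{th:unb} satisfy $\norm{\hat r_t}_1\le4B$, so both assumptions stated in~\cite{nfpl} hold. Take $\sigma=4B$ and $T$ large. Then no policy attains the order $B\sqrt{CT}$ that~\cite[Thm.~1]{nfpl} gives for independent estimates of this size, even though the window errors grow only as they would under independence.
\end{remark}

\subsection{The Price of Bias}
\begin{theorem}[Lower bound, biased estimates]\label{th:any}
Let $1\le C\le N/2$ and $\sigma\ge4\sqrt B$. For all $T$ large enough in terms of $B$, $C$ and $\sigma$,
\[
\Rany\gtrsim\sqrt{CT}\,(B+\sigma\log T).
\]
\end{theorem}
\begin{IEEEproof}
Let $n=2^m$ now be the largest power of two not exceeding $\sqrt T$. Put $L=\lfloor T/(2n)\rfloor$ and $\alpha=\sigma/(560B\sqrt L)$. For large $T$ we have $n\ge C$, $nL\ge T/4$ and $\alpha(m+1)\le1$. Cut the integers into frames of $L$ slots, numbered so that slot $1$ begins frame $-n+1$. Attach to frames $1,\dots,n$ the random files $\xi_i$ of Lemma~\ref{lem:bins}.

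\emph{Construction.} For $0\le k\le m$, split frames $1,\dots,n$ into consecutive groups $H$ of $2^k$ frames. Let
\[
U_H=\sum_{i\in H}(e_{\xi_i}-\mu).
\]
Let $U'_H=U_H$ if $\norm{U_H}\le10\cdot2^{k/2}$, and $U'_H=0$ otherwise. The entries of $U'_H$ are exchangeable and sum to zero, so $\E U'_H=0$.

Put $f_k(t)=2^{-k}U'_H$ if slot $t$ belongs to group $H$, and $f_k(t)=0$ outside frames $1,\dots,n$. On the first $2C$ files define
\begin{align*}
\rho_t&=B\mu+B\alpha\sum_{k=0}^mf_k(t+2^kL),\\
\hat r_t&=B\mu+B\alpha\sum_{k=0}^mf_k(t-2^kL).
\end{align*}
Each $\mu+f_k(t)$ is a probability vector, hence so is $\rho_t/B$. Given the $\xi_i$, draw $r$ from $\rho$ by Lemma~\ref{lem:round}. Each outcome $(r,\hat r)$ is an instance with deterministic estimates.

\emph{Accuracy.} Two windows of length $\ell$ that are shifted by $2^{k+1}L$ differ in at most $4\min\{\ell,2^kL\}$ slots. Since $\norm{f_k}\le10\cdot2^{-k/2}$, for $|I|=\ell$ we get
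\begin{align*}
\norm{\hat r_I-\rho_I}&\le40B\alpha\sum_k2^{-k/2}\min\{\ell,2^kL\}\\
&\le280B\alpha\sqrt{\ell L}=\sigma\sqrt\ell/2.
\end{align*}
Rounding adds at most $2\sqrt{B\ell}\le\sigma\sqrt\ell/2$. Every outcome thus satisfies Assumption~\ref{as:var}.

\emph{Regret.} In frame $i$, the past estimates depend only on the $\xi_{i'}$ with $i'<i$. The vector $\rho_t$ depends only on those with $i'>i$, and its mean is $B\mu$. Every policy therefore has at most $BT/2$ expected hits.

Let $U^{(k)}=\sum_HU'_H$, summed over the groups of size $2^k$. Then $\rho_{1:T}-BT\mu=B\alpha L\sum_kU^{(k)}$. By Jensen's inequality over the rounding and by subadditivity, the average regret is at least
\begin{equation}\label{eq:sumlevels}
B\alpha L\sum_{k=0}^m\Big(\E\topC(U)-\E\topC(U-U^{(k)})\Big).
\end{equation}
Expanding the fourth power gives $\E\norm{U_H}^4\le3\cdot4^k$, so $\E\norm{U_H-U'_H}^2\le0.03\cdot2^k$. For fixed $k$, these differences are independent and have mean zero. Hence
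\[
\E\topC(U-U^{(k)})\le\sqrt{0.015\,Cn}\le\sqrt{Cn}/8.
\]
By Lemma~\ref{lem:bins}, \eqref{eq:sumlevels} is at least
\[
B\alpha L(m+1)\sqrt{Cn}/8\gtrsim\sigma\sqrt{CT}\log T.
\]
Combine this with~\eqref{eq:exact}.
\end{IEEEproof}

Theorem~\ref{th:any} matches the last statement of Theorem~\ref{th:upper}. For any fixed $N\ge2C$, $B$ and $\sigma\ge4\sqrt B$, we obtain
\[
\Runb=\Theta(\sqrt T),\qquad\Rany=\Theta(\sqrt T\log T).
\]

\section{Conclusion}\label{sec:conclusion}
We have shown that unbiased request estimates allow $O(\sqrt T)$ regret under any dependence that keeps the variance of window counts linear. For catalogs of polynomial size, dependence costs a factor $\log C$ on the noise term, and bias raises this factor to $\log T$.

These results concern orders of growth. The constant $\kappa$ in our proof is large, and we make no claim about the practical performance of NMD. Two questions remain open. The first is whether $\log N$ can be replaced by $\log C$ for catalogs of superpolynomial size. The second is whether pairwise independent sampling needs any logarithmic factor, since the estimator of Theorem~\ref{th:unb} takes negative values and is not a sampler.

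\end{document}
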